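# Exact Learning of $\mathcal{EL}$ Terminologies from Data Retrieval Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of ontologies with concept definitions when membership queries and counterexamples concern certain answers over ABoxes. Konev, Ozaki and Wolter proved that general $\mathcal{EL}$ TBoxes are not polynomially learnable in this setting. We strengthen their theorem and give a complementary positive result. We show that (i) $\mathcal{ELH}$ terminologies with nonrecursive definitions, and in particular all acyclic terminologies, are learnable in polynomial time, although they are known not to be learnable with polynomial resources from subsumption examples, and (ii) $\mathcal{EL}$ terminologies with recursive definitions cannot be learned with polynomially many queries of polynomial size. The lower bound uses no general concept inclusions and holds for every query language between instance queries and conjunctive queries.

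## 1 Introduction

Much of the work in building an ontology consists of finding definitions. Large parts of medical ontologies such as SNOMED CT form a *terminology*, in which each concept name is either defined by an axiom $A\equiv C$ or constrained by an axiom $A\sqsubseteq C$. Konev, Ozaki and Wolter [10] model the acquisition of an ontology from a domain expert in Angluin's framework of exact learning [1]. The learner knows the vocabulary of the target ontology and may ask two kinds of questions:

- Given this data and the target ontology, is $a$ a certain answer to this query?
- Is this hypothesis equivalent to the target? If it is not, on which data and query do they differ?

They obtain positive results for a dialect of DL-Lite and for $\mathcal{EL}_{\mathsf{lhs}}$, and they prove that general $\mathcal{EL}$ TBoxes are not polynomially learnable. Further query languages are treated in [11, 12].

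These results leave terminologies undecided. The learnable languages allow qualified existential restrictions on only one side of an inclusion, so they cannot express $A\equiv\exists r.B$. The lower bound relies on general concept inclusions that a terminology cannot contain. If the examples are subsumptions instead of data, then even acyclic terminologies are not polynomially learnable [9], and the algorithm of [5], which covers them, is exponential.

We show that with data retrieval examples the answer depends on whether definitions may be recursive.

- Terminologies with nonrecursive definitions are learnable in polynomial time (Theorem 1). Role inclusions and cyclic axioms $A\sqsubseteq C$ are allowed. The positive results of [10] are reductions to learning from subsumptions. By the lower bound of [9], no such reduction can give this result.
- Terminologies with recursive definitions are not polynomial query learnable, even if arbitrary $\mathcal{ELH}$ TBoxes may be used as hypotheses (Theorem 2). This implies the lower bound of [10]. It also covers rooted conjunctive queries, the case left open in Table 1 of [12].

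The class in Theorem 1 is incomparable with the two learnable classes of [10].

Several of our tools have predecessors. Individuals that satisfy everything are the starting point of algorithms that learn a single query, without an ontology [3] or under a *known* one [6, 7]. Our test ABoxes are relatives of the frontiers of [3] and the simulation duals of [4]. We need a different construction because the ontology is unknown and unfolded definitions can be exponentially large. The last phase of our algorithm adapts the saturation, merging and decomposition rules of [9, 5]. The lower bound uses the adversary method of [1], as do [9, 10]. All proofs are given in the appendices.

## 2 Preliminaries

An $\mathcal{EL}$ *concept* is built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. We identify a concept $C$ with its tree, whose nodes carry sets of concept names and whose edges carry role names. The concept below a node $x$ is $C_x$. An $\mathcal{ELH}$ *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. An $\mathcal{EL}$ TBox has no RIs. The *size* $|\cdot|$ of a syntactic object is its length, with each name counted as one symbol.

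A *terminology* consists of RIs, *definitions* $A\equiv C$ (each standing for two CIs) and *primitive inclusions* $A\sqsubseteq C$, such that no concept name $A$ is the left-hand side of two of these axioms. A concept name is *defined* if it has a definition and *primitive* otherwise. Say that $A$ *uses* $B$ if $B$ occurs on the right-hand side of the axiom for $A$. A terminology is *acyclic* if this relation has no cycle, and *nonrecursive* if it has no cycle consisting of defined names. Thus $\{A\equiv\exists r.P,\ P\sqsubseteq\exists s.A\}$ is nonrecursive but not acyclic.

An *ABox* is a finite set of assertions $A(a)$, $\top(a)$ and $r(a,b)$. The tree of $C$, read as an ABox, is $\mathcal A_C$, and its root is $\rho_C$. An *instance query* has the form $C(a)$. A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms $A(u)$ and $r(u,v)$ whose terms are variables or individuals. Instance queries are regarded as CQs. We use the standard first-order semantics, also for recursive definitions. We write $C\sqsubseteq_{\mathcal T}D$ for $\mathcal T\models C\sqsubseteq D$, and similarly for roles and for equivalence.

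A *data retrieval example* is a pair $(\mathcal A,q)$ of an ABox and a query about its individuals. It is *positive* for $\mathcal T$ if $(\mathcal T,\mathcal A)\models q$ and *negative* otherwise. Unless stated otherwise, $q$ is an instance query. The learner is given the signature $\Sigma$ of the target $\mathcal T$, that is, the set of concept and role names in $\mathcal T$.

- A *membership query* asks whether an example is positive for $\mathcal T$.
- An *equivalence query* presents a hypothesis $\mathcal H$. Unless $\mathcal H$ is equivalent to $\mathcal T$, it returns a *counterexample*, which is positive for exactly one of $\mathcal H$ and $\mathcal T$.

As in [10, Lemma 8] and [12], hypotheses use only symbols from $\Sigma$. Unless stated otherwise, they belong to the class being learned.

A class is *polynomial time learnable* if some deterministic learner finds an equivalent TBox for every target $\mathcal T$ in the class, and at each moment the time it has used is polynomial in $|\mathcal T|$ and the size of the largest counterexample received so far. It is *polynomial query learnable* if such a bound holds for the total size of the queries. The first property implies the second.

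## 3 Polynomial Time Learnability

In this section the target $\mathcal T$ is a nonrecursive terminology with signature $\Sigma$, and $\mathsf{Sub}$ is the set of subconcepts of $\mathcal T$.

We begin with the difficulty. Let $V$ be a complex concept, and let $\mathcal T$ consist of
$$A\equiv\exists r_1.V\sqcap\dots\sqcap\exists r_n.V,\qquad P\sqsubseteq V,\qquad P'\sqsubseteq V.$$
There are $2^n$ ABoxes in which $a$ has, for each $i$, one $r_i$-successor labelled $P$ or $P'$. Each entails $A(a)$, and none reveals $V$. Minimizing such counterexamples is therefore of no use.

Our learner instead finds all definitions by membership queries before it asks for a counterexample. It uses the ABox
$$\Omega=\{A(\omega)\mid A\in\Sigma\}\cup\{r(\omega,\omega)\mid r\in\Sigma\},$$
in which $\omega$ satisfies every concept over $\Sigma$ and can stand in for any part of a definition that is still unknown. The basis is the following lemma, whose counterpart for concept inclusions is known from [8].

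**Lemma 1.** *Let $a$ be an individual of an ABox $\mathcal A$, and let $B$ range over concept names.*

1. *If $P$ is $\mathcal T$-equivalent to a primitive name, then $(\mathcal T,\mathcal A)\models P(a)$ iff $B\sqsubseteq_{\mathcal T}P$ for some $B(a)\in\mathcal A$.*
2. *$(\mathcal T,\mathcal A)\models\exists r.C(a)$ iff $B\sqsubseteq_{\mathcal T}\exists r.C$ for some $B(a)\in\mathcal A$, or there is $s(a,b)\in\mathcal A$ with $s\sqsubseteq_{\mathcal T}r$ and $(\mathcal T,\mathcal A)\models C(b)$.*

**Ordering the Subconcepts of the Target.** The set $\mathsf{at}(Y)$ of *atoms* of $Y\in\mathsf{Sub}$ is defined as follows:

- $\mathsf{at}(\top)=\emptyset$ and $\mathsf{at}(Y_1\sqcap Y_2)=\mathsf{at}(Y_1)\cup\mathsf{at}(Y_2)$;
- $\mathsf{at}(A)=\mathsf{at}(C)$ if $A\equiv C$ is in $\mathcal T$;
- $\mathsf{at}(Y)=\{Y\}$ if $Y$ is a primitive name or an existential restriction.

Then $Y$ is $\mathcal T$-equivalent to the conjunction of its atoms.

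The learner first finds all subsumptions between names in $\Sigma$, using the examples $(\{A(a)\},B(a))$ and $(\{r(a,b)\},\exists s.\top(a))$. It chooses a *representative* $\bar A$ or $\bar r$ in each class of equivalent names.

A *base name* is a representative that is equivalent to a primitive name, and $\Pi$ is the set of base names. A representative $A$ is a base name iff $A(a)$ does not follow from $\mathcal T$ and
$$\Omega\cup\{\top(a)\}\cup\{B(a)\mid B\in\Sigma,\ B\not\sqsubseteq_{\mathcal T}A\}\cup\{r(a,\omega)\mid r\in\Sigma\}.$$
Indeed, for a base name this is Lemma 1. For any other $A$, each primitive atom of $A$ is asserted at $a$, and each existential atom is witnessed by $\omega$. So the learner can compute $\Pi$.

A *symbol* is a base name or a representative role. The learner fixes a linear order on symbols in which all roles precede all base names, and in which $\sigma\sqsubseteq_{\mathcal T}\sigma'$ implies $\sigma'\le\sigma$.

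A *code* is a finite sequence of *entries*. An entry is a base name $P$, with symbol $P$, or an expression $\exists r.\kappa$, with symbol $r$, where $r$ is a representative and $\kappa$ is a code. We read a code as the conjunction of its entries. Entries are compared by their symbols and, if they have the same role, by their codes. Codes are compared lexicographically, a proper prefix being smaller. These orders are linear.

Each atom $\alpha$ has an entry $k(\alpha)$ and each $Y\in\mathsf{Sub}$ has a code $\kappa(Y)$:

- $k(P)=\bar P$ and $k(\exists r.Y)=\exists\bar r.\kappa(Y)$.
- To obtain $\kappa(Y)$, start with the empty sequence $\kappa$. While some $\alpha\in\mathsf{at}(Y)$ has $\kappa\not\sqsubseteq_{\mathcal T}\alpha$, append the greatest $k(\alpha)$ among these atoms.

This recursion is well founded because $\mathcal T$ is nonrecursive. We have $k(\alpha)\equiv_{\mathcal T}\alpha$ and $\kappa(Y)\equiv_{\mathcal T}Y$. The code $\kappa(Y)$ has at most $|\mathcal T|$ entries, and they strictly decrease. Written out, a code can be exponentially large, so subcodes are stored by reference.

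The learner builds an ABox on top of $\Omega$. An *item* is a base name or a pair $(r,x)$ of a representative role and an existing individual. For a set $F$ of items, $\langle F\rangle$ denotes a new individual $y$ with the assertions $\top(y)$, $P(y)$ for $P\in F$, and $r(y,x)$ for $(r,x)\in F$. Adding $y$ does not change what is entailed about older individuals.

An individual $x$ *satisfies* $C$ if $C(x)$ follows from $\mathcal T$ and this ABox. A set of individuals *covers* $C$ if one of its members satisfies $C$. For a symbol $\sigma$ and a code $\kappa=k_1\cdots k_m$, put
$$\begin{aligned}
\mathsf{it}(\kappa)&=\{P\mid P\text{ is an entry of }\kappa\}\cup\{(r,x_{\kappa'})\mid\exists r.\kappa'\text{ is an entry of }\kappa\},\\
x_\kappa&=\langle\mathsf{it}(\kappa)\rangle,\\
\mathsf{lt}(\sigma)&=\{P\mid P<\sigma\}\cup\{(r,\omega)\mid r<\sigma\},\\
\mathsf{lt}(\exists r.\kappa)&=\mathsf{lt}(r)\cup(\{r\}\times\mathsf{Below}(\kappa)),\\
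\mathsf{Below}(\kappa)&=\{\langle\mathsf{it}(k_1\cdots k_{i-1})\cup\mathsf{lt}(k_i)\rangle\mid 1\le i\le m\}.
\end{aligned}$$
The individual $x_\kappa$ satisfies $C$ iff $\kappa\sqsubseteq_{\mathcal T}C$. The set $\mathsf{Below}(\kappa)$ is an exact threshold test, although the learner knows none of the existential consequences of the base names in it.

**Lemma 2.** *Let $Y,Z\in\mathsf{Sub}$.*

1. *For every prefix $\kappa$ of $\kappa(Z)$, the set $\mathsf{Below}(\kappa)$ covers $Y$ iff $\kappa(Y)<\kappa$.*
2. *If $Z\sqsubseteq_{\mathcal T}Y$, then $\kappa(Y)\le\kappa(Z)$. In particular, equivalent members of $\mathsf{Sub}$ have the same code.*

**Learning the Definitions.** A *test* for a nonempty set $S\subseteq\mathsf{Sub}$ is a procedure $O$ such that $O(N)$ is true iff the set $N$ of individuals covers every member of $S$. For a concept name $A$, membership queries with the query $A(x)$ provide a test for $\{A\}$. Algorithm 1 uses a test to find the greatest code of a member of $S$, without knowing $S$. Its table is initially empty and is shared by all calls.

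**Algorithm 1** Computing the greatest code

```
 1: function MaxCode(O)
 2:   for every κ in Table do
 3:     if not O(Below(κ)) and O(Below(κ) ∪ {x_κ}) then return κ
 4:   κ := the empty code
 5:   write O'(F) for O(Below(κ) ∪ {⟨it(κ) ∪ F⟩}), with the current κ
 6:   while not O'(∅) do
 7:     σ := the greatest symbol such that not O'(lt(σ))
 8:     if σ is a base name then append σ to κ
 9:     else append ∃σ.MaxCode(N ↦ O'(lt(σ) ∪ ({σ} × N))) to κ
10:   add κ to Table and return κ
```

Lines 2–3 recognize a known code without exploring it again. This is what avoids the exponential cost of unfolding.

**Lemma 3.** *Given a test for $S$, Algorithm 1 returns $\max\{\kappa(Y)\mid Y\in S\}$. It computes the codes $\kappa(A)$ of all concept names $A\in\Sigma$ in total time polynomial in $|\mathcal T|$.*

Codes are turned back into small concepts by reintroducing defined names.

**Lemma 4.** *Using membership queries, one can compute in polynomial time an acyclic set $\mathcal D$ of definitions, one for each concept name in $\Sigma\setminus\Pi$, such that $\mathcal T\models\mathcal D$. Each right-hand side has at most $|\mathcal T|$ nodes and contains only representatives.*

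**Learning the Primitive Inclusions.** Let $\mathcal R$ be the set of nontrivial RIs entailed by $\mathcal T$. For $P\in\Pi$, let $C_P$ be the conjunction of all $E$ with $P\sqsubseteq_{\mathcal T}E$ such that $E$ is a base name other than $P$ or an existential restriction occurring in $\mathcal D$. All hypotheses have the form
$$\mathcal H=\mathcal R\cup\mathcal D\cup\{P\sqsubseteq C_P\sqcap G_P\mid P\in\Pi\},$$
where $P\sqsubseteq_{\mathcal T}G_P$, and initially $G_P=\top$. So $\mathcal H$ is a nonrecursive terminology entailed by $\mathcal T$, and all counterexamples are positive for $\mathcal T$. Every remaining error can be traced to a single base name.

**Lemma 5.** *If $(\mathcal A,C(a))$ is a counterexample to $\mathcal H$, then there are $P\in\Pi$ and an existential restriction $G$ occurring in $C$ with $P\sqsubseteq_{\mathcal T}G$ and $P\not\sqsubseteq_{\mathcal H}G$.*

The procedure $\mathrm{Locate}(C)$ finds such a pair by trying all candidates, and replaces the names in $G$ by their representatives.

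We now use the rules of [9]. Let $G$ be a concept over representatives with no concept name at its root and with $P\sqsubseteq_{\mathcal T}G$. Each rule applies only if its result $G'$ differs from $G$ and satisfies $P\sqsubseteq_{\mathcal T}G'$.

- (Add) Add a representative concept name to a node other than the root.
- (Specialize) Replace the role $r$ on an edge by a representative $s$ with $s\sqsubseteq_{\mathcal T}r$.
- (Merge) Identify two children of a node that are reached by the same role.

An $s$-edge from $x$ to $y$ is *redundant by $B$* if $x$ is not the root, $B$ labels $x$, and $B\sqsubseteq_{\mathcal T}\exists s.G_y$. We call $G$ *reduced for $P$* if no rule applies and no edge is redundant.

**Algorithm 2** Learning a nonrecursive terminology

```
 1: compute R, D and all C_P; set G_P := ⊤ for all P ∈ Π
 2: while the equivalence query for H returns (A, C(a)) do
 3:   (P, G) := Locate(C); apply the rules to G exhaustively
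 4:   while an s-edge from x to y in G is redundant by some B do
 5:     if H ⊨ B ⊑ ∃s.G_y then delete y and its subtree from G
 6:     else (P, G) := Locate(∃s.G_y)
 7:     apply the rules to G exhaustively
 8:   G_P := the result of applying (Merge) exhaustively to G_P ⊓ G
 9: return H
```

**Lemma 6.** *A concept that is reduced for $P$ has at most $|\mathcal T|^2+1$ nodes.*

**Lemma 7.** *Let $G_P$ and $G$ be reduced for $P$, with $P\not\sqsubseteq_{\mathcal H}G$. Then the concept computed in Line 8 is reduced for $P$ and has more nodes than $G_P$.*

These two lemmas bound the number of equivalence queries, and we obtain the first main result.

**Theorem 1.** *Nonrecursive $\mathcal{ELH}$ terminologies are polynomial time learnable from data retrieval examples, with at most $|\Sigma|\cdot|\mathcal T|^2+1$ equivalence queries. The same holds for acyclic terminologies, and for both classes without role inclusions.*

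## 4 Limits of Polynomial Time Learnability

The lower bound for subsumption examples in [9] hides role paths in an acyclic terminology. As observed in [10], ABoxes can uncover those paths. The construction is repaired there by general inclusions that make any individual with two conflicting names satisfy every concept. Such inclusions are not allowed in a terminology, and Theorem 1 shows that no nonrecursive terminology can replace them. We instead hide a set of defined names inside the definitions of these very names.

Fix $n\ge2$ and role names $r,s,t$. For $1\le i\le n$, let $p_i=\{X_i^0,X_i^1\}$ be a *pair* of concept names. Put
$$\mathcal X=p_1\cup\dots\cup p_n,\qquad \mathfrak J=\{p_i\cup\{X\}\mid 1\le i\le n,\ X\in\mathcal X\}.$$
The signature $\Sigma_n$ consists of $r,s,t$, the names in $\mathcal X$, a name $K$, and a name $Q_J$ for each $J\in\mathfrak J$.

For $\mathbf b\in\{0,1\}^n$, let $\mathcal X_{\mathbf b}=\{X_1^{b_1},\dots,X_n^{b_n}\}$. Let $Y_{\mathbf b}$, $Z$ and $Z_i$ be the conjunctions of the names in $\mathcal X_{\mathbf b}$, $\mathcal X$ and $\mathcal X\setminus p_i$, respectively. Define
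$$W_J^{\mathbf b}=\exists r.(Q_J\sqcap\exists s.Z\sqcap\exists t.Y_{\mathbf b}),\qquad W^{\mathbf b}=\exists r.(\exists s.Y_{\mathbf b}\sqcap\exists t.Z),$$
$$D_1=\exists r.\Big(\bigsqcap_{J\in\mathfrak J}Q_J\sqcap\exists s.Z\sqcap\bigsqcap_i\exists t.Z_i\Big),\qquad D_2=\exists r.\Big(\bigsqcap_i\exists s.Z_i\sqcap\exists t.Z\Big).$$
The terminology $\mathcal T_{\mathbf b}$ consists of $K\sqsubseteq D_1\sqcap D_2$ and the definitions
$$X\equiv K\sqcap\bigsqcap_{J\ni X}W_J^{\mathbf b}\quad(X\in\mathcal X_{\mathbf b}),\qquad X\equiv K\sqcap\bigsqcap_{J\ni X}W_J^{\mathbf b}\sqcap W^{\mathbf b}\quad(X\in\mathcal X\setminus\mathcal X_{\mathbf b}).$$
Each $X$ lies in at most $3n$ sets $J$, so all $\mathcal T_{\mathbf b}$ have the same size $O(n^3)$.

The intuition is as follows. A subset of $\mathcal X$ that meets every pair implies all of $\mathcal X$, with the single exception of $\mathcal X_{\mathbf b}$, which lacks $W^{\mathbf b}$. The learner might try to expose this by building a witness for $W_J^{\mathbf b}$ that is not a witness for $W^{\mathbf b}$. That again requires an individual satisfying $Y_{\mathbf b}$ but not $Z$. The decoys $D_1$ and $D_2$ prevent queries from reading $\mathbf b$ bit by bit.

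To make this precise, we define answers that do not depend on $\mathbf b$. Let $E_J=\exists r.(Q_J\sqcap\exists s.Z\sqcap\exists t.Z)$. Let $\mathcal T^*$ contain, for every $X\in\mathcal X$, the inclusion $X\sqsubseteq K$ and all inclusions
$$K\sqcap\bigsqcap_{J\ni X}F_J\sqsubseteq X\qquad\text{with }F_J\in J\cup\{E_J\}\text{ for each }J.$$
Let $\mathcal A^*$ be the closure of an ABox $\mathcal A$ under $\mathcal T^*$; this only adds concept assertions. The interpretation $\mathcal U(\mathcal A)$ is obtained from $\mathcal A^*$ by attaching a fresh copy of the tree of $D_1\sqcap D_2$ at every old or new element labelled $K$. Every new element that carries a name from $\mathcal X$ is also labelled $K$.

The *default answer* to $(\mathcal A,q)$ is "positive" iff $\mathcal U(\mathcal A)\models q$. The first lemma says that it is correct for almost all targets.

**Lemma 8.** *For every ABox $\mathcal A$ and CQ $q$, the default answer to $(\mathcal A,q)$ is correct for $\mathcal T_{\mathbf b}$ for all but at most $|\mathcal A|+|q|$ strings $\mathbf b$.*

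The second lemma supplies counterexamples. Their size must not grow with the hypothesis, since large counterexamples would give the learner more time.

**Lemma 9.** *There is a bound $\ell_n=O(n^4)$ with the following property. Every $\mathcal{ELH}$ TBox over $\Sigma_n$ with fewer than $2^n$ CIs disagrees with the default answer on some example $(\mathcal A,C(a))$ of size at most $\ell_n$.*

An oracle that always gives default answers therefore excludes only polynomially many targets per query.

**Theorem 2.** *Let $\mathcal Q$ be a class of CQs that contains all $\mathcal{EL}$ instance queries. Then $\mathcal{EL}$ terminologies are not polynomial query learnable from data retrieval examples with queries in $\mathcal Q$. This holds for targets with three role names and role depth two, even if arbitrary $\mathcal{ELH}$ TBoxes over the target signature are allowed as hypotheses.*

In particular, no class between $\mathcal{EL}$ terminologies and general $\mathcal{ELH}$ TBoxes is polynomial query learnable with instance queries, rooted CQs or arbitrary CQs.

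## 5 Future Work

Our test ABoxes share individuals between many predecessors, and inverse roles can detect this. It remains open whether Theorem 1 extends to acyclic $\mathcal{ELI}$ terminologies. The lower bound uses $2n$ recursively defined names to force queries of total size $2^{\Omega(n)}$. It would be interesting to know whether terminologies with $k$ such names can be learned in time $2^{O(k)}$ times a polynomial.

## Bibliography

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] F. Baader, S. Brandt, and C. Lutz. Pushing the $\mathcal{EL}$ envelope. In *IJCAI*, pages 364–369, 2005.

[3] B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. *ACM Transactions on Database Systems*, 47(4), 2022.

[4] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *IJCAI*, 2023.

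[5] R. Duarte, B. Konev, and A. Ozaki. ExactLearner: A tool for exact learning of $\mathcal{EL}$ ontologies. In *KR*, 2018.

[6] M. Funk, J. C. Jung, and C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. In *IJCAI*, 2021.

[7] M. Funk, J. C. Jung, and C. Lutz. Frontiers and exact learning of $\mathcal{ELI}$ queries under DL-Lite ontologies. In *IJCAI*, 2022.

[8] B. Konev, M. Ludwig, D. Walther, and F. Wolter. The logical difference for the lightweight description logic $\mathcal{EL}$. *JAIR*, 44:633–708, 2012.

[9] B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. *JMLR*, 18, 2018. Conference version in *KR*, 2014.

[10] B. Konev, A. Ozaki, and F. Wolter. Exact learning description logic ontologies from data retrieval examples. In *Description Logics*, CEUR-WS 1350, 2015.

[11] B. Konev, A. Ozaki, and F. Wolter. A model for learning description logic ontologies based on exact learning. In *AAAI*, 2016.

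[12] A. Ozaki, C. Persia, and A. Mazzullo. Learning query inseparable $\mathcal{ELH}$ ontologies. In *AAAI*, 2020.

## A Simulations and Canonical Models

We use the following standard facts about an $\mathcal{ELH}$ TBox $\mathcal T$; see [2, 8] and Appendix A of the full version of [10].

**(F1)** Entailment of CIs and instance queries is decidable in polynomial time, and $C\sqsubseteq_{\mathcal T}D$ iff $(\mathcal T,\mathcal A_C)\models D(\rho_C)$.

**(F2)** The *canonical model* of $(\mathcal T,\mathcal A)$ is obtained from $\mathcal A$ by a fair sequence of steps. Each step adds an edge required by an RI or, for some $C\sqsubseteq D$ in $\mathcal T$, attaches a fresh copy of the tree of $D$ at an element satisfying $C$. An instance query holds in this model iff it is entailed. In particular, the consequences of a name from the signature of $\mathcal T$ are concepts over that signature.

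**(F3)** If $A\sqsubseteq_{\mathcal T}\exists r.C$ for a concept name $A$, then $\mathcal T$ has a subconcept $\exists t.Y$ with $A\sqsubseteq_{\mathcal T}\exists t.Y$, $t\sqsubseteq_{\mathcal T}r$ and $Y\sqsubseteq_{\mathcal T}C$. (Take the restriction for which the witness was created in the canonical model of $(\mathcal T,\{A(a)\})$.)

**(F4)** A *$\Sigma$-simulation* is a relation between two interpretations such that, whenever $d$ is related to $e$, every concept name from $\Sigma$ true at $d$ is true at $e$, and for each $r\in\Sigma$ every $r$-successor of $d$ is related to an $r$-successor of $e$. In that case every concept over $\Sigma$ true at $d$ is true at $e$.

For a nonrecursive terminology, the *unfolding* of a concept is obtained by exhaustively replacing defined names by their definitions. Every interpretation of the primitive names and the roles extends uniquely to a model of the definitions.

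**Proof of Lemma 1.** The "if" directions are clear. For the converse, take pairwise disjoint canonical models $\mathcal I_B$ of $(\mathcal T,\{B(\rho_B)\})$, one for each concept name $B$ in $\mathcal A$. Form $\mathcal J$ by adding the individuals of $\mathcal A$ to their union, as follows.

- For each $B(a)\in\mathcal A$, give $a$ all primitive names and all successors of $\rho_B$.
- For each $s(a,b)\in\mathcal A$ and $s\sqsubseteq_{\mathcal T}r$, make $b$ an $r$-successor of $a$.
- Interpret the defined names by their unfoldings.

Then $\mathcal J$ satisfies the RIs and the definitions. No edge leaves $\mathcal I_B$, so its elements satisfy the same concepts as before. If $B(a)\in\mathcal A$, then every concept true at $\rho_B$ is true at $a$, because this holds for each top-level conjunct of its unfolding. Hence $\mathcal J$ also satisfies $\mathcal A$ and the primitive inclusions.

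If $a\in P^{\mathcal J}$ for a primitive $P$, then $P$ is true at some $\rho_B$ with $B(a)\in\mathcal A$, so $B\sqsubseteq_{\mathcal T}P$. If $a\in(\exists r.C)^{\mathcal J}$, there are two cases. Either the witness is an $r$-successor of such a $\rho_B$, and then $B\sqsubseteq_{\mathcal T}\exists r.C$, or it is an individual $b\in C^{\mathcal J}$ with $s(a,b)\in\mathcal A$ and $s\sqsubseteq_{\mathcal T}r$.

By induction on unfolded concepts, these observations show that $b\in C^{\mathcal J}$ implies $(\mathcal T,\mathcal A)\models C(b)$ for all individuals $b$. Since $\mathcal J$ is a model of $(\mathcal T,\mathcal A)$, they also give both "only if" directions. ∎

By Lemma 1 and induction on unfolded concepts, the concepts entailed at $a$ depend only on the tree obtained by unravelling $\mathcal A$ from $a$ along outgoing edges. This justifies the statements about $\langle F\rangle$ and $x_\kappa$ in Section 3.

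## B Proofs for Polynomial Time Learnability

A set $F$ of items *yields* an atom $\alpha$ if $\langle F\rangle$ satisfies $\alpha$. The *symbol* of $\alpha$ is the symbol of $k(\alpha)$. We need three observations.

- **(I1)** $F$ yields $\alpha$ iff a single item of $F$ does. Moreover, $\langle F\rangle$ satisfies $Y\in\mathsf{Sub}$ iff $F$ yields all atoms of $Y$.
- **(I2)** $\mathsf{lt}(\sigma)$ yields $\alpha$ iff the symbol of $\alpha$ is less than $\sigma$.
- **(I3)** For a role $\sigma$, the set $\mathsf{lt}(\sigma)\cup(\{\sigma\}\times N)$ yields $\alpha$ iff the symbol of $\alpha$ is less than $\sigma$, or $\alpha=\exists r.Y$ where $\bar r=\sigma$ and $N$ covers $Y$.

Observation (I1) follows from Lemma 1. By the same lemma, an item $(s,x)$ yields exactly the atoms $\exists r.Y$ such that $s\sqsubseteq_{\mathcal T}r$ and $x$ satisfies $Y$. An item $P$ yields exactly the atoms that $P$ implies. By the choice of the order, no item yields an atom whose symbol is greater than its own. Since $\bar P$ yields $P$ and $(\bar r,\omega)$ yields every atom $\exists r.Y$, (I2) and (I3) follow.

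The *rank* of $Y\in\mathsf{Sub}$ is the role depth of its unfolding. If $\exists r.Y'\in\mathsf{at}(Y)$, then $Y'$ has smaller rank than $Y$.

**Proof of Lemma 2.** We prove Point 1 for all $Y,Z$ of rank at most $d$, by induction on $d$. For any atoms $\alpha,\beta$ of concepts of rank at most $d$:

- (a) $\mathsf{lt}(k(\beta))$ yields $\alpha$ iff $k(\alpha)<k(\beta)$;
- (b) if $\beta\sqsubseteq_{\mathcal T}\alpha$, then $k(\alpha)\le k(\beta)$.

If $\beta$ is a name, (a) is (I2). Otherwise it follows from (I3) and the induction hypothesis. For (b), suppose $k(\beta)<k(\alpha)$. By (a), $\mathsf{lt}(k(\alpha))$ yields $\beta$ and hence $\alpha$. This contradicts (a) for the pair $\alpha,\alpha$.

Let $\kappa=k_1\cdots k_m$ and $\kappa(Y)=l_1\cdots l_{m'}$, and let $j$ be the length of their longest common prefix. Let $y_i$ be the $i$-th member of $\mathsf{Below}(\kappa)$. By (I1) and (a), $y_i$ satisfies $Y$ iff
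$$k(\alpha)<k_i\quad\text{for every }\alpha\in\mathsf{at}(Y)\text{ with }k_1\cdots k_{i-1}\not\sqsubseteq_{\mathcal T}\alpha.$$
For $i\le j$ this fails, because of the atom that contributes $l_i=k_i$. There are three cases.

- If $j=m$, then $\kappa(Y)\ge\kappa$ and $Y$ is not covered.
- If $j<m$ and $\kappa(Y)<\kappa$, then $m'=j$ or $l_{j+1}<k_{j+1}$. In the first case $k_1\cdots k_j$ implies all atoms of $Y$. In the second, $l_{j+1}$ is the greatest entry of an atom that it does not imply. Either way $y_{j+1}$ satisfies $Y$.
- Otherwise $l_{j+1}>k_{j+1}>\dots>k_m$. The atom that contributes $l_{j+1}$ is not implied by $k_1\cdots k_j$. By (b) it is implied by no later $k_i$, and so by (I1) it is not implied by $\kappa$. It violates the displayed condition for every $i>j$, so $Y$ is not covered.

For Point 2, suppose that $Z\sqsubseteq_{\mathcal T}Y$ and $\kappa(Z)<\kappa(Y)$. Then $\mathsf{Below}(\kappa(Y))$ covers $Z$ and hence $Y$, contradicting Point 1. ∎

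**Proof of Lemma 3.** We prove correctness by induction on the greatest rank in $S$, maintaining that the table contains only codes of members of $\mathsf{Sub}$. Let $\mu$ be the greatest code of a member of $S$.

*Line 3 succeeds for $\kappa$ iff $\kappa=\mu$.* By Lemma 2(1), its first condition says that $\mu\ge\kappa$. Its second condition says that $\kappa\sqsubseteq_{\mathcal T}Y$ for all $Y\in S$ with $\kappa(Y)\ge\kappa$. This holds if $\mu=\kappa$, and it implies $\mu\le\kappa$ by Lemma 2(2).

*In the loop, $\kappa$ remains a prefix of $\mu$.* By Lemma 2(1), the members of $S$ not covered by $\mathsf{Below}(\kappa)$ are those whose codes lie between $\kappa$ and $\mu$. These are exactly the members whose codes have the prefix $\kappa$. Let $R$ be the set of their atoms that are not implied by $\kappa$. By (I1), $O'(F)$ holds iff $F$ yields every atom in $R$.

Hence the loop stops iff $R=\emptyset$, that is, iff $\kappa=\mu$. Otherwise the next entry of $\mu$ is $\max\{k(\alpha)\mid\alpha\in R\}$. By (I2), Line 7 finds its symbol $\sigma$. If $\sigma$ is a role, then by (I3) the argument in Line 9 is a test for
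$$\{Y'\mid\exists r.Y'\in R,\ \bar r=\sigma\}.$$
This set is nonempty, and its greatest rank is smaller than that of $S$. So the correct entry is appended.

For the running time, call an invocation *fresh* if it reaches Line 4. Its result was not in the table when it started, and it is in the table when it ends. Invocations nested inside it return proper subcodes of its result. Distinct fresh invocations therefore return distinct codes, so there are at most $|\mathsf{Sub}|\le|\mathcal T|$ of them. Each runs the loop at most $|\mathcal T|$ times. Thus there are polynomially many invocations, and each initiates polynomially many tests.

The individuals $x_\kappa$ and $\mathsf{Below}(\kappa)$ are created once for each value taken by $\kappa$, from those already created for its subcodes. Evaluating a test causes one evaluation of the caller's test and creates one individual with $O(|\mathcal T|)$ items. After at most $|\mathcal T|$ such steps, we reach a test for some $\{A\}$, which takes at most $|\mathcal T|+1$ membership queries. The total time and the size of the ABox are therefore polynomial. ∎

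**Proof of Lemma 4.** Run Algorithm 1 for all concept names in $\Sigma$. Every subcode of a code in the table occurs earlier in the table.

Let $\Delta\supseteq\Pi$ be a set of representative concept names. For $\kappa$ in the table, let $L_\Delta(\kappa)=\{B\in\Delta\mid\kappa\sqsubseteq_{\mathcal T}B\}$. Define $\mathsf{fold}_\Delta(\kappa)$ as the conjunction of

- the names in $L_\Delta(\kappa)$, and
- the concepts $\exists r.\mathsf{fold}_\Delta(\kappa')$, for all entries $\exists r.\kappa'$ of $\kappa$ that are implied by no name in $L_\Delta(\kappa)$.

By induction, $\mathsf{fold}_\Delta(\kappa)\equiv_{\mathcal T}\kappa$.

*Claim. If $\kappa=\kappa(Y)$ and $\bar B\in\Delta$ for every concept name $B$ in $Y$, then $\mathsf{fold}_\Delta(\kappa)$ has at most as many nodes as $Y$.*

Let $k(\alpha)$, with $\alpha\in\mathsf{at}(Y)$, be an existential entry that is retained. Then $\alpha$ is not an atom of a top-level name $B$ of $Y$, since otherwise $\bar B\in L_\Delta(\kappa)$ would imply it. So $\alpha$ is itself a top-level conjunct $\exists r.Y'$ of $Y$. Distinct entries come from distinct conjuncts, and the claim follows by induction.

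Let $\Delta^*$ be the set of all representative concept names. By the claim, each $\mathsf{fold}_{\Delta^*}(\kappa)$ has at most $|\mathcal T|$ nodes. We process the table in order. A membership query about $x_\kappa$ decides whether $\kappa\sqsubseteq_{\mathcal T}B$. The example $(\{B(a)\},\exists r.\mathsf{fold}_{\Delta^*}(\kappa')(a))$ decides whether $B$ implies the entry $\exists r.\kappa'$. With these answers, the number of nodes of $\mathsf{fold}_\Delta(\kappa)$ can be computed for any $\Delta$ by dynamic programming, without writing the concept out.

Start with $\Delta=\Pi$. While $\Delta\ne\Delta^*$, choose $A\in\Delta^*\setminus\Delta$ such that $\mathsf{fold}_\Delta(\kappa(A))$ has the fewest nodes. Add $A\equiv\mathsf{fold}_\Delta(\kappa(A))$ to $\mathcal D$, and add $A$ to $\Delta$. Finally, add $A\equiv\bar A$ for every concept name $A\in\Sigma$ that is not a representative. The result is acyclic and is entailed by $\mathcal T$.

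It remains to bound the chosen concepts. At each step, all concept names of $\Sigma$ whose representatives are outside $\Delta$ are defined in $\mathcal T$. As $\mathcal T$ is nonrecursive, one of them, say $A'$, has a definition $A'\equiv Y$ such that $Y$ contains none of them. By Lemma 2(2), the representative of $A'$ has the code $\kappa(Y)$. By the claim, it is a candidate with at most $|\mathcal T|$ nodes. ∎

**Proof of Lemma 5.** Suppose that there is no such pair. Let $\mathcal C$ be the set of subconcepts of $C$ and of $\mathcal D$. Call a concept name *free* if $\mathcal D$ does not define it, that is, if it lies in $\Pi$ or outside $\Sigma$. Every free name is $\mathcal T$-equivalent to a primitive name of $\mathcal T$. We first show:

(†) If $P$ is free, $E\in\mathcal C$ is a free name or an existential restriction, and $P\sqsubseteq_{\mathcal T}E$, then $P\sqsubseteq_{\mathcal H}E$.

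For $P\in\Pi$, the concept $E$ is over $\Sigma$ by (F2), and (†) follows from our assumption and the choice of $C_P$. For $P\notin\Sigma$, a single element without edges, at which $P$ is the only true primitive name, extends to a model of $\mathcal T$. Hence $E=P$.

We now show that $(\mathcal T,\mathcal A)\models E(b)$ implies $(\mathcal H,\mathcal A)\models E(b)$ for all $E\in\mathcal C$ and all individuals $b$. Both TBoxes entail $\mathcal D$. So we may replace every assertion $B(b)$ by a fresh copy of the tree of the $\mathcal D$-unfolding of $B$, rooted at $b$. This changes neither TBox's consequences for the old individuals, and it is done only in the proof. We may thus assume that all concept names in $\mathcal A$ are free.

Use induction on $E$, where a step passes to a proper subconcept or from a name to its definition in $\mathcal D$. This is well founded because $\mathcal D$ is acyclic. The cases of $\top$, conjunctions and names defined in $\mathcal D$ are immediate. For a free name, apply Lemma 1(1) and (†). For an existential restriction, apply Lemma 1(2), followed by (†) in its first case and by the induction hypothesis and $\mathcal R\subseteq\mathcal H$ in its second.

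Taking $E=C$ contradicts the assumption that $(\mathcal A,C(a))$ is a counterexample. ∎

**Proof of Lemma 6.** Let $G$ be reduced for $P$. For each node $y$ other than the root, let $r_y$ be the role on the edge into $y$. Working downwards, we choose a subconcept $\exists t_y.Y_y$ of $\mathcal T$ such that
$$t_y\sqsubseteq_{\mathcal T}r_y,\qquad Y_y\sqsubseteq_{\mathcal T}G_y,\qquad P\sqsubseteq_{\mathcal T}G[y].$$
Here $G[y]$ is $G$ with the occurrence of $\exists r_y.G_y$ at $y$ replaced by $\exists t_y.Y_y$.

For children of the root, use (F3). Now let $y$ be a child of another node $x$. Then $Y_x\sqsubseteq_{\mathcal T}\exists r_y.G_y$, and we apply Lemma 1(2) to $\mathcal A_{Y_x}$.

Suppose that a top-level name $B$ of $Y_x$ implies $\exists r_y.G_y$. Since $P\sqsubseteq_{\mathcal T}G[x]$ and (Add) does not apply, $\bar B$ labels $x$. The edge into $y$ is then redundant, which is impossible. So $Y_x$ has a top-level conjunct $\exists t_y.Y_y$ with the first two properties. The third follows from $G[x]\sqsubseteq_{\mathcal T}G[y]$.

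Since (Specialize) does not apply, $r_y=\bar t_y$ for all $y$. If two siblings $y,y'$ received the same restriction, they would have the same role, and $G[y]$ would imply the result of merging them. Then (Merge) would apply. So siblings receive distinct restrictions.

It follows that the root has at most $|\mathcal T|$ children, and that the subtree at each child $y$ has at most as many nodes as $Y_y$. ∎

**Proof of Lemma 7.** Let $G'$ be the result of Line 8. Merging induces homomorphisms from $G_P$ and $G$ to $G'$ that preserve the root. Every node and every edge of $G'$ has a preimage under one of them.

If (Add) or (Specialize) applied to a node or edge of $G'$, it would apply to a preimage. For the same reason, every node has the same label as its image, since an extra name could be added by (Add). The concept below a node of $G'$ implies the concept below each preimage. Hence a redundant edge of $G'$ would have a redundant preimage. As (Merge) was applied exhaustively, $G'$ is reduced.

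The homomorphism from $G_P$ is injective. Otherwise, take two nodes of least depth with the same image. They are siblings with the same role, and $G'$ implies the result of merging them in $G_P$. This is impossible because $G_P$ is reduced.

If this homomorphism were also surjective, it would be an isomorphism. Then $G_P$ would logically imply $G$, contradicting $P\not\sqsubseteq_{\mathcal H}G$. ∎

**Proof of Theorem 1.** Line 1 of Algorithm 2 takes polynomial time by Lemma 4. By (F1), a subsumption test for $\mathcal T$ is a membership query, and a subsumption test for $\mathcal H$ takes polynomial time.

In Lines 3–7, $G$ is always an existential restriction with $P\sqsubseteq_{\mathcal T}G$ and $P\not\sqsubseteq_{\mathcal H}G$:

- Line 3 establishes this by Lemma 5.
- Each rule produces a concept that implies the previous one under $\mathcal R$.
- Line 5 produces an $\mathcal H$-equivalent concept.
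- In Line 6, $(\{B(a)\},\exists s.G_y(a))$ is a counterexample, so Lemma 5 applies.

No rule adds nodes, (Merge) removes one, and between two merges there are at most $|\Sigma|$ rule applications per node. Lines 5 and 6 decrease the number of nodes; for Line 6 this is because $x$ is not the root. Thus each counterexample is processed in time polynomial in its size and $|\mathcal T|$.

The initial concepts $G_P=\top$ are reduced. By Lemmas 6 and 7, all hypotheses have polynomial size and at most $|\Pi|\cdot|\mathcal T|^2$ counterexamples are received. This proves the theorem for nonrecursive terminologies. If $\mathcal T$ has no RIs, then neither has $\mathcal H$.

Finally, let $\mathcal T$ be acyclic. We show that every hypothesis is acyclic too. Applying the axioms of $\mathcal T$ from left to right to $\{A(a)\}$ gives a finite tree. It becomes a model of $\mathcal T$ with $A$ true at its root when the defined names are reinterpreted by their unfoldings. So the consequences of $A$ have a finite maximal role depth $\delta(A)$.

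Suppose that $A$ uses $B$ in $\mathcal H$. Since $\mathcal T\models\mathcal H$, we have $\delta(B)\le\delta(A)$, strictly if $B$ occurs below the root. On a cycle, all occurrences are therefore at the root, and all names on the cycle are $\mathcal T$-equivalent. Only representatives occur on right-hand sides, so the cycle consists of a single name occurring at the root of its own right-hand side. The construction of $\mathcal H$ excludes this. ∎

## C Proofs for Limits of Polynomial Time Learnability

Define $\mathcal U_{\mathbf b}(\mathcal A)$ like $\mathcal U(\mathcal A)$, except that we also attach, at every element labelled with some $X\in\mathcal X$, a fresh copy of the tree of the definition of $X$ in $\mathcal T_{\mathbf b}$. In both interpretations the individuals have the labels given by $\mathcal A^*$.

The other elements are called *anonymous*. They form trees in which two kinds of elements alternate.

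- The $r$-successors are created for one of $W_J^{\mathbf b}$, $W^{\mathbf b}$, $D_1$, $D_2$. They carry no name from $\mathcal X\cup\{K\}$.
- Their $s$- and $t$-successors carry $K$. The *$\mathcal X$-label* of such an element, that is, its set of names from $\mathcal X$, is $\mathcal X$, some $\mathcal X\setminus p_i$, or $\mathcal X_{\mathbf b}$. In the last case we call the element *critical*.

**Proof of Lemma 8.** We establish three claims.

*Claim 1. $\mathcal U_{\mathbf b}(\mathcal A)$ is a model of $(\mathcal T_{\mathbf b},\mathcal A)$.*

Only the right-to-left directions of the definitions need proof. Inspecting the four kinds of anonymous $r$-successors gives two facts.

- If $W_J^{\mathbf b}$ holds at $d$ through an anonymous $r$-successor, then that successor was created for $W_J^{\mathbf b}$. So $d$ carries a name from $J$.
- If $W^{\mathbf b}$ holds at $d$ through an anonymous $r$-successor, then that successor was created for $W^{\mathbf b}$. So $d$ carries a name from $\mathcal X\setminus\mathcal X_{\mathbf b}$.

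Let $d$ satisfy the right-hand side of the definition of $X$, so that $d$ carries $K$. First let $d$ be anonymous. If its $\mathcal X$-label is $\mathcal X\setminus p_i$, the first fact with $J=p_i$ shows that $X\notin p_i$. If $d$ is critical, the second fact shows that $X\in\mathcal X_{\mathbf b}$. In all cases $d$ carries $X$.

Now let $d$ be an individual, and let $J\ni X$. Either $d$ carries a name from $J$, or $W_J^{\mathbf b}$ holds through an $r$-successor that is an individual. In the latter case, the $s$- and $t$-successors involved are individuals too. An individual satisfying $Y_{\mathbf b}$ has a name from every member of $\mathfrak J$, so it satisfies $Z$ by closure under $\mathcal T^*$. Hence $E_J$ holds at $d$ in $\mathcal A^*$. Some choice of $F_J$ thus holds at $d$ for every $J\ni X$, and $X(d)\in\mathcal A^*$.

*Claim 2. Suppose that no individual has the $\mathcal X$-label $\mathcal X_{\mathbf b}$ in $\mathcal A$. Then $\mathcal U(\mathcal A)\models q$ implies $(\mathcal T_{\mathbf b},\mathcal A)\models q$.*

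We show by induction along the construction of $\mathcal A^*$ that every added assertion follows from $(\mathcal T_{\mathbf b},\mathcal A)$, and that $W^{\mathbf b}(a)$ follows as soon as a name from $\mathcal X$ has been added to $a$. Adding $K$ is clearly sound.

Consider a step that adds $X(a)$. Each $F_J$ implies $W_J^{\mathbf b}$ under $\mathcal T_{\mathbf b}$, so it suffices to derive $W^{\mathbf b}(a)$. If some $F_J$ is $E_J$, this holds because $E_J$ logically implies $W^{\mathbf b}$. If a name from $\mathcal X$ was added to $a$ earlier, it holds by induction.

Otherwise all $F_J$ are names asserted for $a$ in $\mathcal A$, and $X$ is not among them. Taking $J=p_i\cup\{X\}$ for each $i$, we see that the $\mathcal X$-label of $a$ in $\mathcal A$ meets every pair. It differs from $\mathcal X_{\mathbf b}$, so it contains a name outside $\mathcal X_{\mathbf b}$. That name implies $W^{\mathbf b}$.

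The rest of $\mathcal U(\mathcal A)$ is generated by inclusions entailed by $\mathcal T_{\mathbf b}$. So $\mathcal U(\mathcal A)$ maps homomorphically into every model of $(\mathcal T_{\mathbf b},\mathcal A)$, respecting individuals, and Claim 2 follows.

For the last claim, let $v$ be a variable of $q$, and consider walks from $v$ along role atoms, traversed forwards or backwards. Let $[v]$ be the set of endpoints of walks that have equally many forward and backward steps, and in which no prefix has more backward than forward steps. Let $\lambda(v)$ be the set of all $X\in\mathcal X$ such that $X(u)$ is an atom of $q$ for some $u\in[v]$. This set depends only on $q$.

*Claim 3. Suppose that $\lambda(v)\ne\mathcal X_{\mathbf b}$ for all variables $v$. Then $\mathcal U_{\mathbf b}(\mathcal A)\models q$ implies $\mathcal U(\mathcal A)\models q$.*

Let $h$ be a match of $q$ in $\mathcal U_{\mathbf b}(\mathcal A)$. For a critical element $e$, consider the variables that $h$ maps into the subtree at $e$. The role atoms between them split them into connected components, which we call *$e$-components*.

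Let $M$ be an $e$-component containing a variable $v$ with $h(v)=e$. In the subtree at $e$, a forward step descends one level, and a backward step from below $e$ goes to the parent. So $[v]$ is exactly the set of variables of $M$ that are mapped to $e$. Hence $\lambda(v)\subsetneq\mathcal X_{\mathbf b}$. We can therefore choose an index $i(e,M)$ such that $q$ requires no name of $p_{i(e,M)}$ at these variables. If no variable of $M$ is mapped to $e$, choose $i(e,M)$ arbitrarily.

For a term $v$, let $e_0,e_1,\dots,e_m=h(v)$ be the unique path in which $e_0$ is an individual and all other elements are anonymous. Define a path $e_0=e'_0,e'_1,\dots,e'_m$ in $\mathcal U(\mathcal A)$ with the same roles, as follows.

- For odd $j$, take the successor created for $D_1$ if $e_j$ was created for $D_1$ or some $W_J^{\mathbf b}$. Otherwise take the successor created for $D_2$.
- For even $j>0$ with $e_j$ not critical, take the successor with the same $\mathcal X$-label as $e_j$.
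- For critical $e_j$, take the successor with the $\mathcal X$-label $\mathcal X\setminus p_{i(e_j,M)}$, where $M$ is the $e_j$-component of $v$.

These successors exist by the shape of $D_1$ and $D_2$, and because $e'_{j-1}$ carries $K$ for odd $j$. Put $h'(v)=e'_m$.

Concept atoms are preserved, since labels shrink only at critical elements, where the choice of $i(e,M)$ keeps all required names. Role atoms that $h$ maps to edges between individuals are unaffected. For any other role atom from $u$ to $v$, the element $h(v)$ is a child of $h(u)$. Then $u$ and $v$ lie in the same $e$-component for every critical $e$ on the path to $h(u)$. So the new path for $v$ extends the new path for $u$ by an edge with the required role. Thus $h'$ is a match, which proves Claim 3.

If $\mathbf b$ satisfies the hypotheses of Claims 2 and 3, the three claims show that $(\mathcal T_{\mathbf b},\mathcal A)\models q$ iff $\mathcal U(\mathcal A)\models q$. Each individual of $\mathcal A$ and each variable of $q$ violates these hypotheses for at most one $\mathbf b$. ∎

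**Proof of Lemma 9.** We define an ABox $\mathcal B$. Each of its individuals carries all concept names of $\Sigma_n$ and has $\omega$ as its only successor for each role, with the following exceptions.

| Individual | Missing names | Successors that replace $\omega$ |
|---|---|---|
| $\omega$ | none | none |
| $d$ | $\mathcal X\cup\{K\}$ | none |
| $u_J$, for $J\in\mathfrak J$ | $Q_J$ | none |
| $d_J$, for $J\in\mathfrak J$ | the names in $J$ | $r$-successors $u_J,v_s,v_t$ |
| $v_s$ | none | $s$-successors $d$ and all $d_J$ |
| $v_t$ | none | $t$-successors $d$ and all $d_J$ |

This ABox has size $O(n^4)$. It is closed under $\mathcal T^*$: no inclusion applies at $d$, and $d_J$ satisfies neither $E_J$ nor a name in $J$.

For $\mathbf c\in\{0,1\}^n$, let $\mathcal A_{\mathbf c}=\{X(a)\mid X\in\mathcal X_{\mathbf c}\}$. Consider the following examples, all of size $O(n^4)$.

1. $(\mathcal A_C,B(\rho_C))$ for $C\sqsubseteq B$ in $\mathcal T^*$. The default answer is positive.
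2. $(\mathcal A_{\mathbf c},E_J(a))$ for all $\mathbf c$ and $J$. The default answer is negative, as the successors created for $D_1$ and $D_2$ do not witness $E_J$.
3. $(\mathcal B,X(d_J))$ for $X\in J\in\mathfrak J$. The default answer is negative, as $\mathcal B^*=\mathcal B$.

Suppose that $\mathcal H$ agrees with all these answers. We show that it has at least $2^n$ CIs.

Fix $\mathbf c$, and let $\mathcal I$ be the canonical model of $(\mathcal H,\mathcal A_{\mathbf c})$. By (1) and (F1), $\mathcal I$ is a model of $\mathcal T^*$. Relate an element $e$ of $\mathcal I$

- to $\omega$ always;
- to $d$ if $e\notin K^{\mathcal I}$, and to $u_J$ if $e\notin Q_J^{\mathcal I}$;
- to $v_s$ if $e\notin(\exists s.Z)^{\mathcal I}$, and to $v_t$ if $e\notin(\exists t.Z)^{\mathcal I}$;
- to $d_J$ if $e$ satisfies neither $E_J$ nor a name in $J$.

This is a $\Sigma_n$-simulation from $\mathcal I$ to $\mathcal B$. Names are preserved; for $d$ this uses $X\sqsubseteq K$. If $e\notin E_J^{\mathcal I}$, then each $r$-successor of $e$ is related to $u_J$, $v_s$ or $v_t$. An element outside $Z^{\mathcal I}$ misses some $X\in\mathcal X$, so by $\mathcal T^*$ it is related to $d$ or to some $d_J$ with $X\in J$. This gives the successor conditions at $d_J$, $v_s$ and $v_t$. All other successors are matched by $\omega$.

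As $\mathcal I$ is a model of $\mathcal T^*$, we have $a\in Z^{\mathcal I}$. Consider the first step in the construction of $\mathcal I$ that gives $a$ a name $X\in\mathcal X\setminus\mathcal X_{\mathbf c}$. It applies some $C\sqsubseteq D$ in $\mathcal H$ at $a$, where $X$ is a top-level conjunct of $D$. The set $L$ of top-level names of $C$ that belong to $\mathcal X$ is contained in $\mathcal X_{\mathbf c}$.

Suppose that $L\ne\mathcal X_{\mathbf c}$. Then $L$ is disjoint from $J=p_i\cup\{X\}$ for some $i$. We check that $C$ holds at $d_J$ in $\mathcal B$.

- Its top-level names hold at $d_J$, as none of them is in $J$.
- Its conjuncts $\exists s.C'$ and $\exists t.C'$ are witnessed by $\omega$.
- For a conjunct $\exists r.C'$, the individual $a$ has an $r$-successor in $C'^{\mathcal I}$. By (2) and (F2), $a\notin E_J^{\mathcal I}$, so this successor is related to $u_J$, $v_s$ or $v_t$. By (F4), $C'$ holds there.

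Hence $(\mathcal H,\mathcal B)\models X(d_J)$, contradicting (3).

So $L=\mathcal X_{\mathbf c}$. Different strings $\mathbf c$ therefore give different CIs of $\mathcal H$. ∎

**Proof of Theorem 2.** The targets are pairwise inequivalent. Indeed, for $\mathbf c\ne\mathbf b$, the example $(\mathcal A_{\mathbf b},Z(a))$ is positive for $\mathcal T_{\mathbf c}$ by Claim 2 above. It is negative for $\mathcal T_{\mathbf b}$ by Claim 1, because a critical element satisfies $Y_{\mathbf b}$ but not $Z$.

Suppose that a learner exists whose total query size is bounded by a monotone polynomial $p$, where every query has size at least one. Put $N=p(|\mathcal T_{\mathbf b}|,\ell_n)$, which is polynomial in $n$ and independent of $\mathbf b$. Choose $n$ with $N\ell_n+2\le2^n$.

As long as the total size of the queries is at most $N$, the oracle responds as follows. To a membership query it gives the default answer. To an equivalence query, whose hypothesis has at most $N<2^n$ CIs, it returns the example from Lemma 9. In both cases it discards the strings $\mathbf b$ for which the default answer to that example is wrong.

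By Lemma 8, a query of size $k$ discards at most $k\ell_n$ strings. So at least two strings always remain, and all responses so far are correct for both of the corresponding targets.

Every counterexample has size at most $\ell_n$, so the learner's bound forbids a query that would take the total size above $N$. The learner must therefore halt with the same output for two inequivalent targets, a contradiction. ∎
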